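# The Quantum Complexity of Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms are known to accelerate learning in several bandit and reinforcement learning problems, each with its own analysis. We determine the speedup for every finite model class $\mathcal M$, up to factors of $\log|\mathcal M|$ and $\log T$, when the learner can prepare the outcome distribution of each decision in superposition. We prove:

- a simulation theorem. Any classical algorithm that interacts for $n$ rounds can be reproduced with $O(\sqrt{n\cdot\mathbf{Est}})$ quantum queries, where $\mathbf{Est}$ is the Hellinger error of any online estimator. One can always take $\mathbf{Est}\le\log|\mathcal M|$.
- upper and lower bounds showing that the Decision-Estimation Coefficient governs quantum sample complexity and regret, once it is evaluated at radius $1/T$ in place of $1/\sqrt T$.

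Up to these logarithmic factors, the speedup in sample complexity is exactly quadratic for every task, and classical regret $T^\alpha$ with $\alpha\ge 1/2$ becomes $T^{2\alpha-1}$. If the oracle also produces unknown garbage, the quadratic speedup survives for Bernoulli structured bandits, but we exhibit a reinforcement learning problem where it disappears.

## 1 Introduction

A quantum computer estimates a mean to accuracy $\varepsilon$ with $O(1/\varepsilon)$ calls to a sampler, where a classical one needs order $1/\varepsilon^2$. This has led to faster algorithms for best-arm identification (Wang et al., 2021a) and planning with a generative model (Wang et al., 2021b). It has also led to polylogarithmic regret in multi-armed and linear bandits (Wan et al., 2023) and in tabular and linear mixture MDPs (Zhong et al., 2024).

These results start from a particular classical algorithm and replace its averages by quantum estimates. They leave two questions open.

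1. *Fundamental limits.* For which model classes does quantum access help, and by how much? Can it make an intractable reinforcement learning problem tractable?
2. *Algorithmic principles.* Does one procedure obtain the best speedup under general function approximation?

Foster, Kakade, Qian and Rakhlin (2021) addressed the classical versions of these questions. They introduced a complexity measure, the Decision-Estimation Coefficient (DEC), and a reduction from decision making to online estimation, Estimation-to-Decisions (E2D). We show that the DEC and online estimation also answer the quantum questions.

### 1.1 Framework: Decision Making with Coherent Access

A *model* $M$ assigns to each decision $\pi\in\Pi$ a distribution $M(\pi)$ over outcomes $y=(r,o)\in\mathcal Y$, where $r\in[0,1]$ is a reward and $o$ is an observation.- In a structured bandit there is no observation.
- In episodic reinforcement learning, $\pi$ is a policy and $o$ is the trajectory.

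Let $f^M(\pi)$ be the mean reward, $V^M=\max_\pi f^M(\pi)$, and $g^M=V^M-f^M$. The true model $M^\star$ belongs to a known class $\mathcal M$. We take $\Pi$, $\mathcal Y$ and $\mathcal M$ finite and write
$$L=\log(e|\mathcal M|).$$
None of our general bounds depends on $|\Pi|$ or $|\mathcal Y|$.

A classical learner draws $y\sim M^\star(\pi)$. A quantum learner works with the states
$$|M(\pi)\rangle=\sum_y\sqrt{M(y\mid\pi)}\,|y\rangle,\qquad |M(p)\rangle=\sum_\pi\sqrt{p(\pi)}\,|\pi\rangle|M(\pi)\rangle\quad(p\in\Delta(\Pi)).$$
For a unit vector $\psi$ orthogonal to a blank state $\bot$, the reflection
$$W_\psi=I-(\bot-\psi)(\bot-\psi)^\dagger$$
exchanges $\bot$ and $\psi$. Any unitary that prepares $\psi$ implements $W_\psi$ with one controlled call to itself and one to its inverse, so our upper bounds do not depend on this choice. Calls may be controlled, and the learner's quantum memory and computation are unrestricted.

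We call these oracles *clean*. Sections 5 and 6 also consider oracles with garbage.

**Sample complexity.** A *task* is a loss $\ell(M,a)\in[0,1]$ on a finite set of answers $a$. For example, $\ell(M,\pi)=\mathbb I\{g^M(\pi)>\Delta\}$ asks for a $\Delta$-optimal decision. A query is one call to
$$O^M=\sum_\pi|\pi\rangle\langle\pi|\otimes W_{|M(\pi)\rangle}.$$
The *risk* of an algorithm is its largest expected loss over $\mathcal M$. Let $\mathsf Q(\beta)$ and $\mathsf C(\beta)$ be the least numbers of quantum queries and of classical rounds that achieve risk at most $\beta$.

**Regret.** In round $t$ the learner announces a distribution $p_t$, makes one call to $W_{|M^\star(p_t)\rangle}$, and pays $\mathbb E_{p_t}g^{M^\star}$. As in Wan et al. (2023) and Zhong et al. (2024), a call is charged the regret of the policy whose outcomes it prepares. We consider three minimax expected regrets over $T$ rounds:

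- $\mathfrak M_2(T)$, for the protocol just described;
- $\mathfrak M_1(T)$, when every $p_t$ must be a point mass;
- $\mathfrak M_{\rm cl}(T)$, for classical learners.

### 1.2 The Decision-Estimation Coefficient

Let $D_{\rm H}^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. For $q\in\{1,2\}$, define
$$d_{q,p}(M,\bar M)=\big(\mathbb E_{\pi\sim p}D_{\rm H}^q(M(\pi),\bar M(\pi))\big)^{1/q}.$$
We use the constrained form of the DEC:
$$\mathsf{dec}^q_\varepsilon=\sup_{\bar M}\inf_{p}\max_{M\in\mathcal M\cup\{\bar M\}}\big\{\mathbb E_p\,g^M: d_{q,p}(M,\bar M)\le\varepsilon\big\},$$
$$\mathsf{pdec}_\varepsilon=\sup_{\bar M}\inf_{p,\nu}\max_{M\in\mathcal M}\big\{\mathbb E_{a\sim\nu}\,\ell(M,a): d_{2,p}(M,\bar M)\le\varepsilon\big\}.$$
Here $\bar M$ ranges over all models, and an empty maximum is zero. The quantities $\mathsf{dec}^2_\varepsilon$ and $\mathsf{pdec}_\varepsilon$ follow Foster, Golowich and Han (2023). Our regret bounds are stated in terms of the slope
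$$\Gamma_q(T)=1+\sup_{\varepsilon\ge1/T}\frac{\mathsf{dec}^q_\varepsilon}{\varepsilon}.$$

### 1.3 Contributions

- **A universal speedup.** Every classical algorithm can be simulated with $O(\sqrt{nL})$ queries, where $n$ is its number of rounds (Theorem 3.2). The algorithm may be fully adaptive, and the whole distribution of its history is reproduced.

- **Matching limits.** For every class (Theorems 3.1 and 3.3),
$$\Gamma_q(T)\lesssim1+\mathfrak M_q(T)\lesssim\Gamma_q(T)\,L\log^2(2T),$$
and $\mathsf{pdec}$ determines sample complexity in the same way. No growth or convexity condition is needed.

- **A correspondence with classical learning.** Up to logarithmic factors, $\mathsf Q$ is the square root of $\mathsf C$, and quantum regret is the coefficient of $\sqrt n$ in classical regret (Theorem 3.4).

- **The role of garbage.** Unknown garbage costs Bernoulli structured bandits only a logarithmic factor in sample complexity (Proposition 5.1). With rich observations it can remove the speedup (Theorem 6.2).

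### 1.4 Organization

Section 3 states the main results, and Section 4 develops the estimator behind the regret bound. Sections 5 and 6 treat bandits and reinforcement learning. Related work and discussion follow. Proofs are in the appendix.

## 2 Preliminaries

The notation $\lesssim$ hides absolute constants. Measuring two unit vectors at distance $\delta$ gives outcome laws within total variation $\delta$. We also use the following facts.

**(F1)** $|f^M(\pi)-f^{M'}(\pi)|\le D_{\rm TV}(M(\pi),M'(\pi))\le D_{\rm H}(M(\pi),M'(\pi))$, and $\big\||M(p)\rangle-|M'(p)\rangle\big\|=d_{2,p}(M,M')$.

**(F2)** For real unit vectors, $\|W_\psi-W_{\psi'}\|\le2\|\psi-\psi'\|$. Indeed, the left side is twice the sine of the angle between $\bot-\psi$ and $\bot-\psi'$.

**(F3)** Let $\widehat M_t$ be the posterior mean model under the uniform prior on $\mathcal M$. For every classical algorithm and every $M\in\mathcal M$,
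$$\mathbb E^M\sum_tD_{\rm H}^2\big(M(\pi_t),\widehat M_t(\pi_t)\big)\le\log|\mathcal M|$$
(Foster et al., 2021, Section 4.1).

**(F4)** The laws of a classical history satisfy
$$D^2_{\rm H}(\mathbb P^M,\mathbb P^{\bar M})\le7\,\mathbb E^{\bar M}\sum_tD^2_{\rm H}\big(M(\pi_t),\bar M(\pi_t)\big)$$
(Foster et al., 2024, Lemma D.2).

## 3 A Theory of Quantum Learnability

### 3.1 Lower Bound: The DEC Limits Quantum Learners

**Theorem 3.1 (Main lower bound).**

(a) For every $\varepsilon>0$, every $T$-query algorithm has risk at least $\mathsf{pdec}_\varepsilon-2T\varepsilon$.

(b) For $q\in\{1,2\}$, we have $\mathfrak M_q(T)\ge(\Gamma_q(T)-26)/64$.

Classically, squared Hellinger distances add over rounds. For a quantum learner the distances themselves can add, which accounts for the radius $1/T$. Part (b) is informative all the way down to constant regret.

### 3.2 A Universal Simulation of Classical Algorithms

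An *online estimator* is any rule that maps the history before round $t$ to a model $\widehat M_t$.

**Theorem 3.2 (Simulation).** Fix a classical $n$-round algorithm, an online estimator, and a number $\mathbf{Est}>0$ such that
$$\mathbb E^M\sum_{t=1}^nD^2_{\rm H}\big(M(\pi_t),\widehat M_t(\pi_t)\big)\le\mathbf{Est}\qquad\text{for all }M\in\mathcal M.$$
For every $\eta\in(0,1)$, there is a quantum algorithm that makes
$$\big\lceil4\sqrt{n\cdot\mathbf{Est}}/\eta^2\big\rceil$$
queries and outputs a history. Under every $M\in\mathcal M$, the law of this history is within total variation $\eta$ of the classical one.

The proof does not use finiteness of $\mathcal M$. Any class with $\mathbf{Est}=o(n)$, including a nonparametric one, therefore admits a speedup.

*Proof sketch.* The simulation follows the estimator and uses the oracle only to correct its errors. Each query acts on a superposition of all rounds and histories. For any $\lambda>0$, correcting one round takes weight $\frac12(\lambda+D_{\rm H}^2/\lambda)$ in that superposition. Optimizing $\lambda$ makes the total weight $\sqrt{n\cdot\mathbf{Est}}$.

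### 3.3 Upper Bound

**Theorem 3.3 (Main upper bound).**

(a) For $\varepsilon,\eta\in(0,1)$, risk $\mathsf{pdec}_\varepsilon+\eta$ is achievable with $O\big(L/(\eta^{5/2}\varepsilon)\big)$ queries.

(b) For $q\in\{1,2\}$, Algorithm 2 has expected regret $O\big(\Gamma_q(T)\,L\log^2(2T)\big)$.

For an infinite class, run Algorithm 2 on a $T^{-2}$-cover in the metric $\max_\pi D_{\rm H}$. By (F1) and (F2), this changes the regret by $O(1)$, so $L$ may be replaced by the logarithm of the covering number.

### 3.4 Quantum versus Classical Learnability

**Theorem 3.4 (Correspondence).**

(a) For every task and every $\eta\in(0,1)$,
$$\mathsf Q(\beta+\eta)\lesssim\eta^{-2}\sqrt{L\cdot\mathsf C(\beta)},\qquad \mathsf C(\beta+\eta)\lesssim\eta^{-3}L\cdot\mathsf Q(\beta)^2.$$

(b) Let $\kappa(T)=1+\max_{1\le n\le T^2}\mathfrak M_{\rm cl}(n)/\sqrt n$. Then
$$\kappa(T)/\sqrt L\;\lesssim\;1+\mathfrak M_2(T)\;\lesssim\;\kappa(T)\,L\log^2(2T).$$

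Suppose $L$ is polylogarithmic in $T$. Then $\mathfrak M_2(T)$ is polylogarithmic if and only if classical regret is $\widetilde O(\sqrt n)$ for $n\le T^2$. If classical regret has order $n^\alpha$ on this range, with $\alpha\ge1/2$, then $1+\mathfrak M_2(T)=\widetilde\Theta(T^{2\alpha-1})$.

Neither factor $L$ in (a) can be dropped. The first inequality is tight up to $\sqrt{\log\mathsf C}$ for oracle identification (Kothari, 2014). The second is tight for the Bernstein–Vazirani problem, where $\mathsf Q=O(1)$ and $\mathsf C=\Omega(L)$.

## 4 The Quantum E2D Meta-Algorithm

Theorem 3.2 queries all rounds at once, so it does not control regret. For regret we construct an estimator that works with announced distributions.

### 4.1 Online Estimation with Quantum Queries

We want $O(k)$ calls to teach the learner as much as $k^2$ samples. Amplitude amplification magnifies the difference between two states only if both are near a known pivot. We draw the pivot from the learner's own posterior.

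Let $R_v=2vv^\dagger-I$. Then $R_\psi=W_\psi R_\bot W_\psi$ costs two calls. The *Gaussian measurement* of a real unit vector $\phi$ returns a vector $x$ with density $\langle x,\phi\rangle^2$ relative to the standard Gaussian law. It is a valid measurement because $\mathbb E[xx^\top]=I$ under that law.

**Algorithm 1 (Estimator).** At step $t$:

1. Let $\mu_t(M)$ be proportional to the square root of the likelihood of all past measurement outcomes under $M$.
2. For each $\pi$, let $\widehat M_t(\pi)$ be the center of a smallest closed Hellinger ball that contains $M(\pi)$ with $\mu_t$-probability at least $2/3$. Centers are restricted to $\{M'(\pi):M'\in\mathcal M\}$. Publish $\widehat M_t$.
3. Receive a distribution $p_t$ and a power of two $k_t$.
4. Draw $M_0\sim\mu_t$. Put $e=|M_0(p_t)\rangle$ and $\psi=|M^\star(p_t)\rangle$.
5. Prepare $\psi$ and the states $(R_\psi R_e)^se$ for $s=1,2,4,\dots,k_t$. Apply the Gaussian measurement to each.

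**Theorem 4.1.** Step $t$ makes at most $4k_t$ calls. There is an absolute constant $C_0\ge1$ such that, for any adaptive choice of $(p_t,k_t)$,
$$\mathbb E\sum_t\min\big\{1,\;k_t^2\,d_{2,p_t}^2(\widehat M_t,M^\star)\big\}\le C_0L.$$

### 4.2 From Estimation to Decisions

A heavy-tailed choice of $k_t$ turns Theorem 4.1 into a bound on the *unsquared* error. Put $J=\lceil\log_2(16T)\rceil$. Let $\mathcal K$ be the law on $\{1,2,4,\dots,2^J\}$ with $\mathbb P(k\ge2^i)=2^{-i}$ for $0\le i\le J$.

**Algorithm 2 (Quantum E2D).** Choose $\hat p_{-1}$ arbitrarily. For phases $j=0,\dots,\lfloor\log_2T\rfloor$, stopping after $T$ calls:

1. Put $\varepsilon_j=2^{-j}$ and $m_j=\lceil32C_0L/\varepsilon_j\rceil$. Restart Algorithm 1.
2. For $t=1,\dots,m_j$:
   - Let $p_t$ attain the infimum in $\mathsf{dec}^q_{\varepsilon_j}$ for the reference $\widehat M_t$, to within $\varepsilon_j$.
   - Put $\tilde p_t=(p_t+\hat p_{j-1})/2$ and draw $k_t\sim\mathcal K$.
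   - If $q=2$, give $(\tilde p_t,k_t)$ to Algorithm 1. If $q=1$, draw $\pi\sim\tilde p_t$ and give it $(\delta_\pi,k_t)$.
3. Let $\hat p_j$ be the average of the $p_t$.

Mixing in $\hat p_{j-1}$ limits the regret of steps in which the estimate is poor.

## 5 Application to Bandits

A sampler run on a quantum computer usually leaves scratch registers behind. An *oracle with garbage* replaces $|M(\pi)\rangle$ by
$$\sum_y\sqrt{M(y\mid\pi)}\,|y\rangle|G_{\pi,y}\rangle,$$
where the $G_{\pi,y}$ are unknown unit vectors. A query bound must hold for all such vectors, in every dimension.

**Proposition 5.1.** Suppose all mean rewards lie in $[1/4,3/4]$. Given an oracle with arbitrary garbage and arbitrary reward noise, $O(\log(1/\eta))$ calls implement, to error $\eta$, the clean oracle of the Bernoulli bandit with the same means. The calls leave the decision register unchanged.

Hence, for Bernoulli structured bandits with means in this range, our results on $\mathsf Q$ and $\mathfrak M_1$ also hold with garbage, at the cost of one more logarithmic factor. The upper bounds then apply to any bounded noise with the same means. The range of the means can always be arranged by rescaling rewards.

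## 6 Application to Reinforcement Learning

### 6.1 Polylogarithmic Regret with Function Approximation

Theorem 3.4 converts any classical $\sqrt n$ guarantee into a quantum guarantee. Consider an on-policy bilinear class with dimension $d$, horizon $H$, and estimation functions bounded by $B$. Foster et al. (2021, Theorems 4.1 and 7.1) give $\mathfrak M_{\rm cl}(n)\lesssim HB\sqrt{dLn}$. Therefore
$$\mathfrak M_2(T)\lesssim HB\sqrt d\,L^{3/2}\log^2(2T).$$
Their bounds for the eluder dimension, the star number and the on-policy Bellman-eluder dimension transfer in the same way.

### 6.2 Lower Bounds

Foster et al. (2021) call $\bar M,M_1,\dots,M_N$ an $(\alpha,\beta,\delta)$-family if there are functions $u_i,v_i:\Pi\to[0,1]$, with $\sum_iu_i\le N/2$ and $\sum_iv_i\le1$, such that
$$g^{M_i}(\pi)\ge\alpha(1-u_i(\pi)),\qquad D_{\rm H}^2(M_i(\pi),\bar M(\pi))\le\beta v_i(\pi)+\delta.$$

**Proposition 6.1.** If $\mathcal M$ contains such a family, then
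$$\Gamma_2(T)\ge\tfrac\alpha4\min\big\{T,\;(3\beta/N+\delta)^{-1/2}\big\}.$$

Applied to the families they construct, this gives the following lower bounds on $1+\mathfrak M_2(T)$ for large $T$, up to constants.

| Setting | Classical | Quantum |
|---|---|---|
| Multi-armed bandit | $\sqrt{AT}$ | $\sqrt A$ |
| Lipschitz bandit, fixed dimension $d$ | $T^{(d+1)/(d+2)}$ | $T^{d/(d+2)}$ |
| Tabular MDP | $\sqrt{HSAT}$ | $\sqrt{HSA}$ |
| MDP with linear $Q^\star$ | $2^{\Omega(\min\{d,H\})}$ | $2^{\Omega(\min\{d,H\})}$ |

### 6.3 Garbage Can Remove the Speedup

**Theorem 6.2.** For every sufficiently small $\varepsilon$, there is a class with $L=O(\log^2(1/\varepsilon))$ in which finding the optimal decision with probability $2/3$ takes

- $O(L/\varepsilon^2)$ classical rounds,
- $O(L/\varepsilon)$ queries to a clean oracle, and
- $\Omega\big(\varepsilon^{-2}/\log(1/\varepsilon)\big)$ queries to an oracle with garbage.

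The class consists of MDPs with a single transition, whose next state is the observation. Thus Proposition 5.1 does not extend to reinforcement learning, and Theorem 3.2 does not extend to arbitrary garbage.

## 7 Additional Related Work

**Deterministic outcomes.** When outcomes are deterministic, the two inequalities of Theorem 3.4(a) have known counterparts. Servedio and Gortler (2004) bound classical exact learning by $O(\mathsf Q^2\log|\mathcal M|)$ queries. Kothari (2014) and Lin and Lin (2016) obtain speedups from algorithms that guess the answers to their queries. The $O(\sqrt{nG})$ bound of Lin and Lin, for $G$ wrong guesses, is the closest predecessor of Theorem 3.2. With noisy outcomes, $G$ is typically linear in $n$, and our theorem replaces it by Hellinger error.

**Stochastic outcomes.** Belovs (2019) shows that distinguishing two distributions takes $\Theta(1/D_{\rm H})$ queries. Chiribella, Yang and Huang (2015) generate nearly quadratically many copies of a state from uses of its preparation gate, in fixed dimension and without interaction. Liu, Li and Lui (2026) give lower bounds and algorithms for quantum multi-armed and linear bandits. We know of no earlier characterization for general stochastic model classes.

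**Techniques.** Our proofs use the following earlier ideas.

- The hybrid argument is due to Bennett et al. (1997).
- The stopping argument in Theorem 3.1 and the use of phases follow Foster, Golowich and Han (2023).
- The catalyst method for turning an inner-product identity into an algorithm is due to Belovs and Yolcu (2023).
- Algorithm 1 uses tempered posteriors (as in Chen, Mei and Bai, 2022), medians in metric spaces (Hsu and Sabato, 2016), random measurements (Sen, 2006), and amplification around an estimate (as in Haah et al., 2023).
- Theorem 6.2 uses Zhandry's (2019) compressed oracle. Cornelissen, Hamoudi and Jerbi (2022) found a related absence of speedup in high-dimensional mean estimation.

## 8 Discussion

With clean oracles and small estimation complexity, classical learnability determines quantum learnability. Three questions remain.

- *Estimation complexity.* As in the classical theory, our bounds differ by a factor $L$. Algorithms designed for a particular class can do better.
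- *Garbage.* For general observations with garbage, we only place the sample complexity between the clean and classical values. Both ends occur, up to logarithmic factors.
- *Other accountings of regret.* One could charge a query by the weight its input state places on each decision, as Zhang, Wu and Lin (2026) do. Our upper bound on $\mathfrak M_2$ does not apply to that accounting.

## A Proofs from Section 3

### A.1 Proof of Theorem 3.1

**Part (a).** Defer all measurements and run the algorithm on a reference $\bar M$. Let $w_t$ be the distribution of the decision register at query $t$. Let $p$ be the average of the $w_t$, and let $\nu$ be the output law.

Replace the oracle one query at a time. By (F1), (F2) and Jensen's inequality, the final states under $M$ and $\bar M$ differ in norm by at most
$$2\sum_td_{2,w_t}(M,\bar M)\le2T\,d_{2,p}(M,\bar M).$$
So every $M$ with $d_{2,p}(M,\bar M)\le\varepsilon$ has expected loss at least $\mathbb E_\nu\ell(M,a)-2T\varepsilon$. Maximize over $M$, then over $\bar M$.

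**Part (b).** We prove a lemma that also covers classical learners.

**Lemma A.1.** The minimax regret over $n$ rounds is at least $\frac14(n\,\mathsf{dec}^q_\varepsilon-9n\varepsilon-1)$ in each of these cases:

- the quantum protocol defining $\mathfrak M_q$, with $n\le1/(8\varepsilon)$;
- the classical protocol, with $q=2$ and $n\le1/(112\varepsilon^2)$.

*Proof.* Fix $\bar M$, with optimal decision $\bar\pi$, and let $D$ be the infimum over $p$ in $\mathsf{dec}^q_\varepsilon$ for this reference. Put $B=(nD-n\varepsilon-1)/2$. We may assume $B>0$.

Let $\tau$ be the first $t$ with $\sum_{s\le t}\mathbb E_{p_s}g^{\bar M}\ge B$, or $n$ if there is none. Modify the algorithm to announce $\delta_{\bar\pi}$ after time $\tau$, and put $p=\frac1n\mathbb E^{\bar M}\sum_{t\le n}p_t$. Then
$$n\,\mathbb E_pg^{\bar M}\le B+1<nD.$$
So the maximum defining $D$ is attained at this $p$ by some $M\in\mathcal M$, with $d_{q,p}(M,\bar M)\le\varepsilon$ and $\mathbb E_pg^M\ge D$.

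Let $u=V^M-V^{\bar M}$. Since
$$g^M=u+g^{\bar M}+(f^{\bar M}-f^M),\tag{1}$$
(F1) gives $nu\ge nD-(B+1)-n\varepsilon=B$.

Let $X=\sum_{t\le\tau}d_{1,p_t}(M,\bar M)$. Either the threshold $B$ is reached or $\tau=n$. In both cases (1) gives
$$\sum_{t\le\tau}\mathbb E_{p_t}g^M\ge B-X.$$
Since $\mathbb E^{\bar M}X\le n\varepsilon$, we have $X\le4n\varepsilon$ with probability at least $3/4$ under $\bar M$.

The laws of the announcements under $M$ and $\bar M$ are within total variation $1/4$:

- In the quantum case, replace one call at a time. By (F2), call $t$ contributes at most $2\,\mathbb E^{\bar M}d_{2,p_t}(M,\bar M)$ in trace distance. The sum is at most $2n\,d_{q,p}(M,\bar M)\le1/4$. For $q=2$ this is Jensen's inequality. For $q=1$ it holds because each $p_t$ is a point mass.
- In the classical case, (F4) gives the bound $\sqrt{7n}\,\varepsilon\le1/4$.

So under $M$, the regret up to time $\tau$ is at least $B-4n\varepsilon$ with probability at least $1/2$. The modification does not affect this event. Take the supremum over $\bar M$. ∎

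For $1/T\le\varepsilon\le1/8$, take $n=\lfloor1/(8\varepsilon)\rfloor\le T$. Then $n\varepsilon\ge1/16$. Minimax regret is nondecreasing in the horizon, so the lemma gives
$$\mathsf{dec}^q_\varepsilon/\varepsilon\le64\,\mathfrak M_q(T)+25.$$
For $\varepsilon>1/8$ the ratio is at most $8$. ∎

### A.2 Proof of Theorem 3.2

All vectors in this proof are real. Put $\lambda=\sqrt{\mathbf{Est}/n}$.

**One round.** Fix a history $h$ of length $t-1$ and a decision $\pi$. Write
$$\hat\psi=|\widehat M_t(\pi)\rangle,\qquad\psi=|M(\pi)\rangle,\qquad W=W_\psi,\qquad z=\psi-\hat\psi.$$
Define
$$v=\tfrac12\Big(\sqrt\lambda\,\bot+\tfrac{Wz}{\sqrt\lambda}\Big)\oplus\tfrac12\Big(\sqrt\lambda\,\psi-\tfrac{z}{\sqrt\lambda}\Big).$$
Applying $W$ to both summands gives
$$Wv=\tfrac12\Big(\sqrt\lambda\,\psi+\tfrac{z}{\sqrt\lambda}\Big)\oplus\tfrac12\Big(\sqrt\lambda\,\bot-\tfrac{Wz}{\sqrt\lambda}\Big).$$
Since $\langle\bot,Wz\rangle=\langle\psi,z\rangle$, we have
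$$\|v\|^2=\tfrac12\big(\lambda+\|z\|^2/\lambda\big).\tag{2}$$

Use primes for a second model $M'$, with the same $h$ and $\pi$ and hence the same $\hat\psi$. In $\langle v,v'\rangle-\langle Wv,W'v'\rangle$, the terms in $\lambda$ and $1/\lambda$ cancel. What remains is
$$\tfrac12\big(\langle\psi',z'\rangle+\langle\psi,z\rangle-\langle\psi,z'\rangle-\langle\psi',z\rangle\big)=\tfrac12\langle\psi-\psi',z-z'\rangle.$$
Because $z-z'=\psi-\psi'$,
$$\langle v,v'\rangle-\langle Wv,W'v'\rangle=1-\langle\psi,\psi'\rangle.\tag{3}$$

**All rounds.** Let $a^M(h,\pi)$ be the square root of the probability that the classical algorithm sees $h$ and then chooses $\pi$. Define
$$\mathbf v^M=\bigoplus_{|h|<n,\ \pi}a^M(h,\pi)\,v(h,\pi),\qquad\tau^M_t=\sum_{|h|=t}\sqrt{\mathbb P^M(h)}\,|h\rangle.$$
One query applies the appropriate $W$ to every summand of $\mathbf v^M$. By (2),
$$\|\mathbf v^M\|^2\le\tfrac12(\lambda n+\mathbf{Est}/\lambda)=\sqrt{n\cdot\mathbf{Est}}.$$
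The decision rule does not depend on the model, so
$$\langle\tau^M_{t-1},\tau^{M'}_{t-1}\rangle-\langle\tau^M_t,\tau^{M'}_t\rangle=\sum_{|h|=t-1,\ \pi}a^M(h,\pi)\,a^{M'}(h,\pi)\big(1-\langle M(\pi)|M'(\pi)\rangle\big).$$
Summing over $t$ and using (3) gives
$$1+\langle O^M\mathbf v^M,O^{M'}\mathbf v^{M'}\rangle=\langle\tau_n^M,\tau_n^{M'}\rangle+\langle\mathbf v^M,\mathbf v^{M'}\rangle.$$
Fix a unit vector $\xi$ in the space of complete histories. Two families of vectors with equal inner products differ by an orthogonal map. Hence there is one orthogonal map $S$ with
$$S\big(\xi\oplus O^M\mathbf v^M\big)=\tau_n^M\oplus\mathbf v^M\qquad\text{for all }M.\tag{4}$$

**The algorithm.** Let $K=\lceil4\sqrt{n\cdot\mathbf{Est}}/\eta^2\rceil$. Start from the state $K^{-1/2}(\xi\oplus\dots\oplus\xi)\oplus0$, with $K$ copies of $\xi$. For $i=1,\dots,K$, query the last summand, then apply $S$ to the $i$th and last summands.

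Had the last summand started as $\mathbf v^M/\sqrt K$, (4) shows that the final vector would be
$$K^{-1/2}(\tau_n^M\oplus\dots\oplus\tau_n^M\oplus\mathbf v^M).$$
By unitarity and the triangle inequality, the actual final state is within $2\|\mathbf v^M\|/\sqrt K\le\eta$ of $K^{-1/2}(\tau_n^M\oplus\dots\oplus\tau_n^M)\oplus0$. Measuring the history in the latter state gives exactly $\mathbb P^M$. ∎

### A.3 Proof of Theorem 3.3

**Part (a).** Run classical E2D for $n=\lceil3L/(\eta\varepsilon^2)\rceil$ rounds with the estimator of (F3). In round $t$, choose $(p_t,\nu_t)$ within $\eta/3$ of optimal in $\mathsf{pdec}_\varepsilon$ for the reference $\widehat M_t$, and play $\pi_t\sim p_t$. At the end, answer from $\nu_t$ for a uniformly random $t$.

By (F3) and Markov's inequality, $d_{2,p_t}(M^\star,\widehat M_t)>\varepsilon$ with probability at most $\eta/3$. The risk is therefore at most
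$$\mathsf{pdec}_\varepsilon+2\eta/3.\tag{5}$$
Now apply Theorem 3.2 with error $\eta/3$ and $\mathbf{Est}=L$.

**Part (b).** Write $g=g^{M^\star}$ and $\Gamma=\Gamma_q(T)$. Every step makes at least one call, and the last phase alone has at least $T$ steps. It therefore suffices to bound the regret of running all phases to completion.

*Estimation error.* For $k\sim\mathcal K$ we have $\mathbb Ek=1+J/2$. Moreover, for $0\le\delta\le\sqrt2$,
$$\delta\le2\,\mathbb E\min\{1,k^2\delta^2\}+\frac1{16T},$$
because $\mathbb P(k\ge1/\delta)\ge\delta/2$ whenever $\delta\ge1/(16T)$.

In phase $j$, let $e_t=d_{q,\tilde p_t}(\widehat M_t,M^\star)$. Apply the last display with $\delta=e_t$ if $q=2$. If $q=1$, apply it with $\delta=D_{\rm H}(\widehat M_t(\pi),M^\star(\pi))$ and average over $\pi\sim\tilde p_t$. Conditionally on earlier phases, Theorem 4.1 gives
$$\mathbb E\Big[\frac1{m_j}\sum_te_t\Big]\le\frac{2C_0L}{m_j}+\frac1{16T}\le\frac{\varepsilon_j}8.\tag{6}$$

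*Regret of one step.* Let $r_j=\mathbb E_{\hat p_j}g$. Under either $p_t$ or $\hat p_{j-1}$, the distance $d_q$ between $\widehat M_t$ and $M^\star$ is at most $2e_t$.

If $2e_t\le\varepsilon_j$, then $M^\star$ satisfies the constraint in the DEC, so $\mathbb E_{p_t}g\le\mathsf{dec}^q_{\varepsilon_j}+\varepsilon_j\le\Gamma\varepsilon_j$.

In every step the reference satisfies the constraint, so $\mathbb E_{p_t}g^{\widehat M_t}\le\Gamma\varepsilon_j$. Evaluating $\hat p_{j-1}$ under both models gives $V^{M^\star}-V^{\widehat M_t}\le r_{j-1}+2e_t$. By (1), $\mathbb E_{p_t}g\le\Gamma\varepsilon_j+r_{j-1}+4e_t$.

Together, the two bounds give
$$\mathbb E_{p_t}g\le\Gamma\varepsilon_j+4e_t+\frac{2e_t}{\varepsilon_j}\,r_{j-1}.$$

*Summing over phases.* Averaging over $t$ and using (6),
$$\mathbb Er_j\le\tfrac32\Gamma\varepsilon_j+\tfrac14\mathbb Er_{j-1}.$$
Since $r_{-1}\le1$, induction gives
$$\mathbb Er_j\le3\Gamma\varepsilon_j.\tag{7}$$
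Each $k_t$ is drawn independently of the distribution played. So phase $j$ has expected regret at most
$$4\,\mathbb Ek\cdot m_j\cdot\tfrac12\mathbb E(r_j+r_{j-1})\lesssim\Gamma L\log(2T).$$
There are $O(\log(2T))$ phases. ∎

### A.4 Proof of Theorem 3.4

**Part (a).** The first inequality is Theorem 3.2 with (F3). The second is trivial if $\mathsf Q(\beta)=0$. Otherwise, take $\varepsilon=\eta/(6\mathsf Q(\beta))$. Theorem 3.1(a) gives $\mathsf{pdec}_\varepsilon\le\beta+\eta/3$, and the classical algorithm behind (5) finishes the proof.

**Part (b).** By Theorems 3.1 and 3.3, it suffices to show
$$\Gamma_2(T)\lesssim\kappa(T)\lesssim\Gamma_2(T)\sqrt L.$$

For $1/T\le\varepsilon\le1/11$, apply Lemma A.1 with $n=\lfloor1/(112\varepsilon^2)\rfloor\in[1,T^2]$. Since $n\varepsilon\ge\sqrt n/15$,
$$\mathsf{dec}^2_\varepsilon/\varepsilon\le60\,\mathfrak M_{\rm cl}(n)/\sqrt n+24.$$
For larger $\varepsilon$ the ratio is at most $11$. This proves the first inequality.

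For the second, fix $n\le T^2$. Run the phases of Algorithm 2 classically, with the estimator of (F3), one sample per step, and $m_j=\lceil64L/\varepsilon_j^2\rceil$. By Cauchy–Schwarz the expected average error is again at most $\varepsilon_j/8$, so (7) holds whenever $\varepsilon_j\ge1/T$.

Let $j^\star$ be the first $j$ with $m_j\ge n$. If $j^\star=0$, the regret is at most $n\lesssim\sqrt{nL}$. Otherwise $2^{j^\star}\le\sqrt{n/(16L)}\le T$, and the regret is at most a constant times
$$\sum_{j\le j^\star}L\,2^j\,\Gamma_2(T)\lesssim\Gamma_2(T)\sqrt{nL}.\qquad∎$$

## B Proofs from Section 4

**Proof of Theorem 4.1.** A step makes $1+2(1+2+4+\dots+k_t)<4k_t$ calls. Fix a step and drop its index. Put
$$\delta(M)=d_{2,p}(M,M^\star),\qquad I=\mathbb E_{M\sim\mu}\min\{1,k^2\delta(M)^2\}.$$
The *affinity* of two laws is the integral of the geometric mean of their densities.

**Step 1: measurement.** Let $\phi,\phi'$ be real unit vectors with $\rho=\langle\phi,\phi'\rangle\ge0$. Their Gaussian measurements have affinity $\mathbb E|\langle x,\phi\rangle\langle x,\phi'\rangle|$, for $x$ standard Gaussian.

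By the Hermite expansion of the absolute value, this equals $\sum_ic_i\rho^{2i}$, where $c_i\ge0$, $c_0=2/\pi$ and $\sum_ic_i=1$. So the affinity is at most
$$1-(1-2/\pi)(1-\rho^2)\le1-\|\phi-\phi'\|^2/6.\tag{8}$$

**Step 2: amplification.** Write $\psi=\cos\theta\,e+\sin\theta\,u$, where $u$ is a unit vector orthogonal to $e$ and $\theta\ge0$. Then
$$\Phi:=(R_\psi R_e)^se=\cos(2s\theta)\,e+\sin(2s\theta)\,u.$$
Take two such vectors with $\theta,\theta'\le\pi/(8s)$. Both amplified states are within angle $\pi/4$ of $e$, so $\langle\Phi,\Phi'\rangle\ge0$. Using $x/2\le\sin x\le x$ on $[0,\pi/2]$,
$$\begin{aligned}\|\Phi-\Phi'\|^2&=4\sin^2(s(\theta-\theta'))+\sin(2s\theta)\sin(2s\theta')\|u-u'\|^2\\&\ge s^2\big[(\theta-\theta')^2+\theta\theta'\|u-u'\|^2\big]\\&\ge s^2\|\psi-\psi'\|^2.\end{aligned}\tag{9}$$

**Step 3: the pivot.** Suppose $\delta(M_0)\le\delta(M)=\delta$. The states of $M$ and $M^\star$ are within distance $2\delta$ of $e$, hence within angle $\pi\delta$.

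- If $\delta>1/8$, the unamplified states are at distance greater than $1/8$.
- Otherwise, take the largest power of two $s\le\min\{k,1/(8\delta)\}$. By (9), the amplified states are at distance at least $\min\{1,k\delta\}/16$.

Affinities multiply over independent measurements. By (8), the outcomes of the step under $M$ and $M^\star$ have affinity at most $1-\min\{1,k^2\delta^2\}/1536$.

Now let $M$ and $M_0$ be independent draws from $\mu$. For any nonnegative nondecreasing $F$, symmetry gives
$$\mathbb E\big[F(\delta(M))\,\mathbb I\{\delta(M_0)\le\delta(M)\}\big]\ge\tfrac12\mathbb EF\big(\max\{\delta(M),\delta(M_0)\}\big)\ge\tfrac12\mathbb EF(\delta(M)).$$
The average affinity is therefore at most $1-I/3072$.

**Step 4: the potential.** Let $Z_t$ be the sum over $M\in\mathcal M$ of the square root of the likelihood ratio of $M$ to $M^\star$ after $t$ steps. Then $Z_0=|\mathcal M|$ and $Z_t\ge1$.

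Given the past and $(p_t,k_t)$, the expectation of $Z_t/Z_{t-1}$ is the average affinity from Step 3. By Jensen's inequality, $\mathbb E\log(Z_t/Z_{t-1})\le-\mathbb EI_t/3072$. Hence
$$\mathbb E\sum_tI_t\le3072\,L.$$

**Step 5: the estimate.** It remains to show
$$\min\{1,k^2d^2_{2,p}(\widehat M,M^\star)\}\le24I.$$
This is trivial if $I\ge1/6$. Otherwise the set $A=\{M:k\delta(M)\le1\}$ has $\mu(A)\ge5/6$.

Fix $\pi$, and let $r$ be the least radius of a ball around $M^\star(\pi)$ with $\mu$-mass at least $2/3$. The ball defining $\widehat M(\pi)$ has radius at most $r$ and meets this one. So $D_{\rm H}(\widehat M(\pi),M^\star(\pi))\le2r$.

By minimality of $r$, the models with $D_{\rm H}(M(\pi),M^\star(\pi))\ge r$ have mass at least $1/3$. Those in $A$ then have mass at least $1/6$. Therefore
$$D^2_{\rm H}(\widehat M(\pi),M^\star(\pi))\le24\,\mathbb E_\mu\big[\mathbb I_A\,D^2_{\rm H}(M(\pi),M^\star(\pi))\big].$$
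Average over $\pi\sim p$ and multiply by $k^2$. ∎

## C Proofs from Sections 5 and 6

### C.1 Proof of Proposition 5.1

Write $f=f^M(\pi)$. Starting from $\bot$, call the oracle and rotate a fresh qubit to $\sqrt{1-r}\,|0\rangle+\sqrt r\,|1\rangle$. Apply the phase $-1$ to $|0\rangle$, then undo both steps. The amplitude of returning to the initial state is $x=2f-1\in[-1/2,1/2]$, whatever the garbage. This is a block-encoding of the diagonal matrix with entries $x$, indexed by $\pi$.

Let $P$ be a real polynomial of degree $s$ with $|P|\le1/2$ on $[-1,1]$. Then $O(s)$ uses of this block-encoding give a block-encoding of $P(x)$ (Gilyén et al., 2019, Theorem 56 of the full version).

Let $P_\pm$ be one quarter of the degree-$s$ Taylor polynomial of $\sqrt{1\pm x}$. The Taylor coefficients have absolute sum $2$. So $|P_\pm|\le1/2$ on $[-1,1]$, and the truncation error is at most $2^{-s}$ for $|x|\le1/2$.

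Apply the block-encoding of $P_-$ or $P_+$, controlled on a qubit in the uniform superposition. The component in which all work registers return to their initial state is
$$\tfrac14\big(\sqrt{1-f}\,|0\rangle+\sqrt f\,|1\rangle\big)+O(2^{-s}).$$
Its leading term has the known norm $1/4$. A constant number of rounds of exact amplitude amplification (Brassard et al., 2002) therefore prepares the clean state to error $O(2^{-s})$. This preparation implements the clean oracle, as noted in Section 1.1. ∎

### C.2 Proof of Proposition 6.1

Fix $p$. Fewer than $2N/3$ indices have $\mathbb E_pu_i>3/4$, and fewer than $N/3$ have $\mathbb E_pv_i>3/N$. Any remaining index satisfies $\mathbb E_pg^{M_i}\ge\alpha/4$ and $d_{2,p}^2(M_i,\bar M)\le3\beta/N+\delta$. Take $\varepsilon=\max\{1/T,\sqrt{3\beta/N+\delta}\}$. ∎

### C.3 Proof of Theorem 6.2

**The class.** Let $k$ be the least even integer with $2^{-k}\le\varepsilon^6$, and let $N=\lceil\varepsilon^{-6k}\rceil$. There are decisions $0,1,\dots,N$ and models $M_1,\dots,M_N$. Under $M_i$:

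- decision $j\ge1$ gives reward $\mathbb I\{j=i\}$;
- decision $0$ gives reward zero and an observation $z\in\{\pm1\}^N$ with law $P_i(z)=2^{-N}(1+\varepsilon z_i)$.

The largest coordinate of the average of $O(L/\varepsilon^2)$ observations identifies $i$ with probability $0.9$. Theorem 3.2 then gives the bound for clean oracles.

For the lower bound, let $M_0$ be the model in which all rewards are zero and $z$ has the uniform law $P_0$. Put $s=1/(10\varepsilon)$. Suppose an algorithm succeeds for all garbage with $T\ge1$ queries, where $m=2T$ satisfies
$$4km\le(s-1)^2.\tag{10}$$
In particular $m\le\varepsilon^{-2}$. We derive a contradiction.

**Step 1: reduction to a random table.** Let $X_1,\dots,X_D$ be independent draws from $P_i$. As $D\to\infty$, the state $D^{-1/2}\sum_a|X_a\rangle|a\rangle$ is, with probability tending to one, within $o(1)$ of a valid garbage state for $P_i$. The garbage for $z$ is the uniform superposition over rows equal to $z$.

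The reflection $W$ for the table state costs two table lookups. So for large $D$ we obtain an algorithm with $m$ lookups that succeeds with probability at least $0.6$.

Purify the table by holding each row in the state $|P_i\rangle=\sum_z\sqrt{P_i(z)}\,|z\rangle$. Add an empty symbol $\varnothing$ to each row, and set
$$u_i=|\varnothing\rangle-|P_i\rangle,\qquad W_i=I-u_iu_i^\dagger.$$
Conjugating every row by $W_i$ does not change the output law. After conjugation, all rows start empty. A lookup applies $W_i$ to the addressed row, reads it, and applies $W_i$ again. At most $m$ rows are ever nonempty.

The run now consists of three kinds of operations:

1. operations that do not depend on $i$ and preserve the contents of the rows;
2. $T$ calls to the decisions $j\ge1$;
3. $2m$ applications of $W_i$ to the addressed row.

Let $\Psi^i$ be the state under $M_i$ and $\Psi$ the state under $M_0$. For a table $x$, let $S_i(x)$ be the sum of $z_i$ over its nonempty rows $z$.

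**Step 2: column sums are small under $M_0$.** Let $\varphi$ be the largest probability, over the run, that $|S_i(x)|>s-1$. Here $i$ is uniform on $[N]$ and $x$ is measured from $\Psi$. We claim $\varphi=O(\varepsilon^6)$.

Call $x$ *generic* if every set $F$ of between $1$ and $k$ nonempty rows satisfies
$$\Big|\frac1N\sum_i\prod_{z\in F}z_i\Big|\le\varepsilon^{2k}.$$
For generic $x$, expand $\frac1N\sum_iS_i^k$ as a sum over $k$-tuples of rows. Tuples in which every row appears an even number of times contribute at most $(km)^{k/2}$ in total. The others contribute at most $m^k\varepsilon^{2k}\le1$. By Markov's inequality and (10), the fraction of $i$ with $|S_i|>s-1$ is at most $2^{1-k}\le2\varepsilon^6$.

Only applications of $W_0$ can move amplitude to non-generic tables. Fix the address and the other rows. If those rows are non-generic, so is the whole table. If they are generic, Hoeffding's inequality shows that a uniform new row destroys genericity with probability at most
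$$\zeta=2(m+1)^k\exp(-\varepsilon^{-2k}/2).$$
Since $W_0=I-u_0u_0^\dagger$, its block from generic to non-generic tables has norm at most $\sqrt{2\zeta}$. The non-generic amplitude thus never exceeds $2m\sqrt{2\zeta}$. Hence $\varphi\le2\varepsilon^6+8m^2\zeta=O(\varepsilon^6)$.

**Step 3: comparing the runs.** Let $G_i$ be the operator that multiplies each table $x$ by
$$\mathbb I\{|S_i(x)|\le s+1\}\prod_{z\in x}(1+\varepsilon z_i)^{1/2},$$
where the product is over nonempty rows. The product is at most $e^{\varepsilon S_i(x)/2}$, so $\|G_i\|\le2$.

Initially $\Psi^i=G_i\Psi$. Consider an operation equal to $U_i$ under $M_i$ and to $U_0$ under $M_0$. It increases $\|\Psi^i-G_i\Psi\|$ by at most $\|(U_iG_i-G_iU_0)\Psi\|$. We bound the mean square of this increment over $i\in[N]$.

*First kind.* The increment is zero.

*Second kind.* The operation commutes with $G_i$, and $U_i-U_0$ vanishes unless the decision register holds $i$. The mean square is at most $16/N$.

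*Third kind.* Split $\Psi$ orthogonally according to the address and the other rows $x'$. If $|S_i(x')|\le s$, then $G_i$ acts on the addressed row as a scalar of size at most $2$ times
$$\gamma_i=|\varnothing\rangle\langle\varnothing|+\sum_z(1+\varepsilon z_i)^{1/2}|z\rangle\langle z|.$$
Since $u_i=\gamma_iu_0$,
$$W_i\gamma_i-\gamma_iW_0=u_i\,(u_0-\gamma_i^2u_0)^\dagger=\varepsilon\,u_i\chi_i^\dagger,\qquad\chi_i=2^{-N/2}\sum_zz_i|z\rangle.$$
The $\chi_i$ are orthonormal and $\Psi$ does not depend on $i$. By Bessel's inequality, these components contribute at most $8\varepsilon^2/N$.

On the remaining components the operator has norm at most $4$, and $|S_i(x)|>s-1$. They contribute at most $16\varphi$.

There are at most $3m$ nonzero increments. So at the end of the run,
$$\mathbb E_i\|\Psi^i-G_i\Psi\|\le12m\sqrt{1/N+\varphi}=O(\varepsilon).$$

**Step 4: conclusion.** If $|S_i(x)|\le s+1$ and $x$ has at most $m$ nonempty rows, the logarithm of the product in $G_i$ has absolute value at most $\frac12(\varepsilon(s+1)+m\varepsilon^2)$. For small $\varepsilon$, the product is therefore within $0.1$ of $1$. Hence
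$$\mathbb E_i\|G_i\Psi-\Psi\|\le0.1+\sqrt\varphi.$$
Under $M_0$, the output equals a uniformly random $i$ with probability at most $1/N$. The average success probability under the $M_i$ is therefore at most $0.1+O(\varepsilon)<0.6$, a contradiction.

So (10) fails, and $T=\Omega\big(\varepsilon^{-2}/\log(1/\varepsilon)\big)$. ∎
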